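\documentclass[a4paper,12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\title{On the Best Lattice Tessellation for Approximating the Weighted Region Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the plane is tessellated by weighted cells, a weighted shortest path is commonly approximated by a path in the grid graph that joins the centers of touching cells.
We ask which cell shape gives this method the best worst-case ratio over all non-negative weights.
We show that, among all lattice tessellations by convex cells, the unique best one is the edge-to-edge tessellation by rhombi with angle $60^\circ$.
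Its ratio is exactly $2(\sqrt3+1)/(\sqrt3-1+\sqrt{6\sqrt3})\approx1.381$, whereas squares have ratio $\sqrt2$ and regular hexagons have ratio $\sqrt3$.
In contrast, in every dimension at least three, the cube is the unique best cell among face-to-face tessellations by translates of a parallelepiped.
\end{abstract}

\section{Introduction}

This note concerns the \textit{weighted region problem}, in which the plane is divided into polygons, each having its own cost per unit length, and we seek a cheapest path between two points.
Mitchell--Papadimitriou~\cite{MP} formulated the problem and gave a $(1+\varepsilon)$-approximation algorithm, and faster ones followed~(see, e.g.,~\cite{AMS}).

When the regions are the cells of a grid, a much simpler method is available: put a vertex at the center of each cell, join the vertices of touching cells, and compute a shortest path in this graph.
For square cells, Jaklin et al.~\cite{JTG} proved that the approximation ratio is at most $5.09$, regardless of the weights.
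Jaklin~\cite{Jaklin} reduced the bound to $2\sqrt2$, and Kakimura--Katsu~\cite{KK} reduced it to $\sqrt2+1$.
They also noted a lower bound of $\sqrt2$, so no better analysis of squares can go below this value.
However, the method makes sense for any lattice tessellation, and the shape of the cells is often the designer's choice.
We therefore ask which shape has the smallest ratio.

Our main result answers this question for lattice tessellations of the plane by convex cells~(Theorem~\ref{thm:main}).
The unique optimum is obtained from the square grid by deforming each square into a rhombus with angle $60^\circ$.
The graph is the same $8$-neighbor graph as before, but the ratio drops to
\[
\rho^\ast=\frac{2(\sqrt3+1)}{\sqrt3-1+\sqrt{6\sqrt3}}\approx1.3813<\sqrt2 .
\]
For the proof, we determine the exact ratio of the rhombic grid for every angle~(Theorem~\ref{thm:rhombus}).
The case of the right angle gives $\sqrt2$, closing the gap left in~\cite{KK}.
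We also show that deforming the grid helps only in the plane: for $d\ge3$, cubes have ratio $\sqrt d$, and every other face-to-face tessellation by translates of a parallelepiped has a larger ratio~(Theorem~\ref{thm:high}).
See Table~\ref{tab:ratios} for the planar results.

\begin{table}[t]
\centering
\caption{Worst-case ratios of lattice tessellations of the plane. The first four rows are edge-to-edge tessellations.}
\label{tab:ratios}
\begin{tabular}{l|l}
Cells & Ratio\\ \hline
Rhombi with angle $60^\circ$ & $\rho^\ast\approx1.381$\\
Rhombi with angle $\theta\in[72^\circ,90^\circ]$ & $\sqrt{1+\sin\theta}$\\
Squares & $\sqrt2\approx1.414$\\
Regular hexagons & $\sqrt3\approx1.732$\\
Any hexagons, or parallelograms in shifted rows & at least $3/2$
\end{tabular}
\end{table}

Earlier comparisons of grids that we know of consider a few fixed shapes.
Yap~\cite{Yap} compared square and hexagonal grids for path-finding, and Bailey et al.~\cite{BNTK,BTUKN} obtained tight or asymptotically tight ratios for regular tessellations with weights in $\{1,+\infty\}$.
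Bose et al.~\cite{BoseTri,BoseSq} allowed arbitrary weights but placed the vertices at the corners of the cells.
They obtained the ratios $1.15$, $1.08$, and $1.04$ (approximately) for regular triangles, squares, and hexagons, respectively.
Thus hexagons are the best of these shapes for corners, while they are worse than squares for centers.
Our lower bound also shows that no lattice tessellation makes centers as accurate as corners.

\section{Problem Setting}

We extend the setting of~\cite{JTG,KK} from squares to other cells.
A \textit{lattice tessellation} $\T$ of $\mathbb{R}^d$ consists of the translates of a convex polytope by the vectors of a lattice, such that these translates, called \textit{cells}, cover $\mathbb{R}^d$ and have disjoint interiors.
Cells are closed sets.
By a classical theorem of Minkowski, each cell $K$ is centrally symmetric, and we denote its center by $v_K$.

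An instance consists of a weight $\alpha_K\ge0$ for each cell $K$, together with two distinct centers $s$ and $g$.
The weight $\alpha(X)$ of a point $X$ is the minimum weight of a cell containing $X$.
The length $C(\pi)$ of a polygonal path $\pi$ is the integral of $\alpha$ along $\pi$ with respect to arc length.
Let $D(s,g)$ be the infimum of $C(\pi)$ over all polygonal paths from $s$ to $g$.

The \textit{grid graph} $G$ has the centers as its vertices, and $v_K$ and $v_L$ are adjacent if $K\neq L$ and $K\cap L\ne\emptyset$.
By symmetry and convexity, the midpoint of such an edge lies in both cells.
Hence the length of the edge is
\[
w(v_K,v_L)=\frac{\alpha_K+\alpha_L}{2}\,\|v_K-v_L\|,
\]
where $\|\cdot\|$ is the Euclidean norm.
Let $D_G(s,g)$ be the distance from $s$ to $g$ in $G$.
The \textit{ratio} $\rho(\T)$ is the smallest number $\rho$ such that $D_G(s,g)\le\rho\,D(s,g)$ holds for all instances on $\T$.

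Our upper bounds also apply to a bounded array of cells, as in~\cite{KK}, because we may give a sufficiently large weight to all cells outside it.
Our lower bounds use cells of weight $0$.
Replacing $0$ by a small positive number shows that the ratios are the same if only positive weights are allowed.

For $0<\theta\le90^\circ$, let $e_1$ and $e_2$ be unit vectors forming the angle $\theta$.
For $\lambda\ge1$, let $\T_{\theta,\lambda}$ be the tessellation with cells
\[
S_{ij}=\{xe_1+y\lambda e_2\mid i\le x\le i+1,\ j\le y\le j+1\}\qquad(i,j\in\mathbb{Z}),
\]
and let $v_{ij}$ be the center of $S_{ij}$.
Every edge-to-edge lattice tessellation by parallelograms is similar to some $\T_{\theta,\lambda}$.
We write $\T_\theta=\T_{\theta,1}$ for the tessellation by rhombi.
The two corners on the diagonal of a rhombus parallel to $e_1+e_2$ are called \textit{acute}, and the other two are called \textit{obtuse}.
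We keep these names when $\theta=90^\circ$.
Note that each end point of a side is acute in one of the two cells sharing the side and obtuse in the other.

We use the following classical fact due to Fedorov~(see~\cite{Zong}).
A lattice tessellation of the plane is either an edge-to-edge tessellation by parallelograms, an edge-to-edge tessellation by centrally symmetric hexagons, or a tessellation by rows of parallelograms that are shifted against each other like bricks.
In the last case, we regard each cell as a centrally symmetric hexagon with two straight angles, which makes the tessellation edge-to-edge.
We call the last two types \textit{hexagonal}.

\section{Main Analysis}

This section proves the following theorem.

\begin{thm}\label{thm:main}
Every lattice tessellation $\T$ of the plane satisfies
\[
\rho(\T)\ge\rho^\ast=\frac{2(\sqrt3+1)}{\sqrt3-1+\sqrt{6\sqrt3}},
\]
and equality holds if and only if $\T$ is similar to $\T_{60^\circ}$.
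\end{thm}

The main step is to compute the ratio for rhombi.
For $0<\theta\le90^\circ$, define
\[
c=\cos\frac\theta2,\quad
m=\max\Bigl\{\sin\frac\theta2,\frac12\Bigr\},\quad
\psi=\max\Bigl\{\theta,\arccos\Bigl(c-\frac12\Bigr)\Bigr\},\quad
R(\theta)=\frac{c+m}{\cos(\psi-\theta)} .
\]

\begin{thm}\label{thm:rhombus}
For $0<\theta\le90^\circ$, it holds that $\rho(\T_\theta)=\max\{R(\theta),1/\sin\theta\}$.
In particular, $\rho(\T_\theta)=\sqrt{1+\sin\theta}$ for $72^\circ\le\theta\le90^\circ$.
\end{thm}

The analyses in~\cite{Jaklin,KK} turn a shortest path in the plane into a grid path, and compare the two in each cell.
We work in the opposite direction, using the standard duality between shortest paths and potentials.
We extend the distance function of $G$ first to the corners~(Lemma~\ref{lem:corner}) and then to the sides~(Lemma~\ref{lem:side}), and show that the extension varies slowly in every cell~(Lemma~\ref{lem:cell}).
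After that, we construct instances giving the lower bounds, and optimize $\theta$.

We begin with some inequalities.
Fix $\theta$, and set
\[
\beta=\max\Bigl\{R(\theta),\frac1{\sin\theta}\Bigr\},\qquad
q=R(\theta)\cos\psi,\qquad
\mu=\frac{q}{c-1/2},\qquad
\kappa=\frac{q}{c-m}.
\]
If $\theta=90^\circ$, then $c=m$ and $q=0$, and we set $\kappa=1$.
Thus $\kappa(c-m)=q$ always holds.
Let $\nu$ be the unit vector with $\langle\nu,e_1\rangle=\cos(\psi-\theta)$ and $\langle\nu,e_2\rangle=\cos\psi$.

\begin{lem}\label{lem:const}
We have
\begin{gather}
c-m\le q\le c+m\le\beta,\qquad q\le\beta\cos\theta,\qquad\mu\le\beta,\label{eq:q}\\
2m\le\beta\sin\theta,\label{eq:m}\\
(c+m)x-qy\le\beta\,\|xe_1-ye_2\|\qquad(x,y\in\mathbb{R}).\label{eq:dir}
\end{gather}
\end{lem}

\begin{proof}
Put $\sigma=\sin(\theta/2)$.
Then $\sigma\le m\le c$ and $\beta\ge R(\theta)\ge c+m\ge1$.
Since $\cos\psi=\min\{\cos\theta,c-1/2\}$, we have $q\le\beta\cos\theta$ and $\mu\le\beta$.
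Both $\cos\theta=(c+\sigma)(c-\sigma)$ and $c-1/2$ are at least $c-m$, and hence $q\ge c-m$.
Since $\cos\psi\le\cos(\psi-\theta)$, we have $q\le c+m$.

If $m=1/2$, then~\eqref{eq:m} follows from the definition of $\beta$.
If $m=\sigma$, then $\beta\sin\theta\ge2\sigma(c^2+c\sigma)\ge2\sigma$.
Finally, the left-hand side of~\eqref{eq:dir} equals $R(\theta)\langle\nu,xe_1-ye_2\rangle$.
\end{proof}

Fix an instance on $\T_\theta$.
For a cell $K$ and a number $r\ge0$, define
\[
f(v_K)=D_G(s,v_K)\quad\text{and}\quad I_K(r)=[f(v_K)-r\alpha_K,\ f(v_K)+r\alpha_K].
\]
If $v_K$ and $v_L$ are adjacent and $\|v_K-v_L\|\le2r$, then the triangle inequality in $G$ shows that $I_K(r)$ meets $I_L(r)$.
This applies with $r=1/2$ if $K$ and $L$ share a side, with $r=c$ if they share only an acute corner, and with $r=m$ if they share only an obtuse corner.
We will also use the fact that finitely many pairwise intersecting intervals have a common point.

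\begin{lem}\label{lem:corner}
We can define $f(O)$ for each corner $O$ so that the following hold.
\begin{itemize}
\item[(a)] If $O$ is an acute corner of $K$, then $f(O)\in I_K(c)$. If $O$ is an obtuse corner of $K$, then $f(O)\in I_K(m)$.
\item[(b)] If $K$ and $L$ share a side with end point $O$, then $f(O)\in I_K(1/2)\cup I_L(1/2)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $K_1,\dots,K_4$ be the cells around $O$ in cyclic order.
If the four intervals $I_{K_i}(1/2)$ intersect pairwise, let $f(O)$ be a common point of them.

Otherwise, the intervals of two opposite cells, say $I_{K_1}(1/2)$ and $I_{K_3}(1/2)$, are disjoint.
Let $J$ be the closed interval lying between them.
Each of $I_{K_2}(1/2)$ and $I_{K_4}(1/2)$ meets both of them, and hence contains $J$.
Put $r=c$ if $O$ is acute in $K_1$ and $K_3$, and $r=m$ otherwise.
The intervals $I_{K_1}(r)$, $I_{K_3}(r)$, and $J$ intersect pairwise, and we let $f(O)$ be a common point of them.
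Then (a) holds.
So does (b), because every side at $O$ belongs to $K_2$ or $K_4$.
\end{proof}

Next consider a side $AB$.
Let $K$ and $L$ be the cells sharing it, where $A$ is acute in $K$ and $B$ is acute in $L$.
We associate with this side the numbers
\[
\Delta=|f(A)-f(B)|,\qquad u_A=\dist(f(A),I_K(m)),\qquad u_B=\dist(f(B),I_L(m)).
\]
Interpolating $f$ linearly on the sides is not enough to get below $\sqrt2$.
We make $f$ move faster near an acute corner whose value is far from that of the center.

\begin{lem}\label{lem:side}
We can extend $f$ to the side $AB$ so that its values lie between $f(A)$ and $f(B)$, it is Lipschitz with constant $\max\{\Delta,\kappa u_A,\kappa u_B\}$, and the point $X$ at distance $x$ from $A$ satisfies
\begin{equation}\label{eq:side}
u_A\min\{1,\kappa x\}\le|f(X)-f(A)|\le\max\{\Delta,\kappa u_A\}\,x .
\end{equation}
Moreover, \eqref{eq:side} also holds with $B$ in place of $A$.
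\end{lem}

\begin{proof}
The statement is symmetric in $A$ and $B$, so assume that $f(A)\ge f(B)$.
By Lemma~\ref{lem:corner}~(a), we have $f(B)\in I_K(m)$ and $f(A)\in I_L(m)$.
Hence $I_K(m)$, $I_L(m)$, and $[f(B),f(A)]$ intersect pairwise and have a common point.
It follows that $u_A+u_B\le\Delta$.
For $0\le x\le1$, define
\begin{align*}
F_+(x)&=f(A)-u_A\min\{1,\kappa x\},\\
F_0(x)&=f(A)-\Delta x,\\
F_-(x)&=f(B)+u_B\min\{1,\kappa(1-x)\},
\end{align*}
and let $f(X)$ be the median of these three values.
This agrees with the given values at $A$ and $B$.
The Lipschitz constant of the median is at most the largest of those of the three functions.
Since $f(B)\le F_-\le F_+\le f(A)$, we have
\[
\min\{F_0,F_+\}\le f\le F_+\quad\text{and}\quad F_-\le f\le\max\{F_0,F_-\},
\]
which give the remaining assertions.
\end{proof}

The function $f$ is now defined on all centers and on the boundaries of all cells.

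\begin{lem}\label{lem:cell}
For any cell $K$ and any $X,Y\in\partial K\cup\{v_K\}$, it holds that
\[
|f(X)-f(Y)|\le\beta\,\alpha_K\|X-Y\| .
\]
\end{lem}

\begin{proof}
If $\alpha_K=0$, then $f$ is constant on $\partial K\cup\{v_K\}$ by Lemmas~\ref{lem:corner} and~\ref{lem:side}.
Otherwise, by scaling the weights and subtracting a constant from $f$, we may assume that $\alpha_K=1$ and $f(v_K)=0$.
All the properties of $f$ used below are preserved when $f$ is replaced by $-f$.

For a side $AB$ of $K$, we always let $A$ be the corner that is acute in $K$, and write $a=f(A)$ and $b=f(B)$.
Then
\[
|a|\le c,\qquad|b|\le m,\qquad u_A=\max\{|a|-m,0\}\le c-m .
\]
The number $u_B$ depends on the neighboring cell $L$, but it can be bounded in terms of $b$.

\begin{claim}\label{clm:uB}
Suppose that $u_B>0$.
Then $|b|\le1/2$.
Moreover, $\kappa u_B\le\mu(1/2-b)$ if $a\ge b$, and $\kappa u_B\le\mu(1/2+b)$ if $a\le b$.
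\end{claim}

\begin{proof}
Since $b\notin I_L(1/2)$, Lemma~\ref{lem:corner}~(b) gives $|b|\le1/2$.
By symmetry, assume that $a\ge b$.
As $a\in I_L(m)$, the value $b$ lies below $I_L(m)$.
Hence the lower end of $I_L(1/2)$ is $b+u_B+(m-1/2)\alpha_L$.
This is at most $1/2$, because $I_L(1/2)$ meets $I_K(1/2)$.
By Lemma~\ref{lem:corner}~(a), we also have $u_B\le(c-m)\alpha_L$.
Therefore,
\[
\Bigl(c-\frac12\Bigr)u_B\le(c-m)\Bigl(u_B+\Bigl(m-\frac12\Bigr)\alpha_L\Bigr)\le(c-m)\Bigl(\frac12-b\Bigr).
\]
Multiplying by $\kappa/(c-1/2)$ proves the claim.
\end{proof}

We distinguish five cases according to the positions of $X$ and $Y$.

\medskip\noindent\textit{Case (i): $X$ and $Y$ are on the same side.}
We have $\Delta\le c+m$ and $\kappa u_A\le q$, and Claim~\ref{clm:uB} gives $\kappa u_B\le\mu$.
By~\eqref{eq:q}, all of them are at most $\beta$, so the assertion follows from Lemma~\ref{lem:side}.

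\medskip\noindent\textit{Case (ii): $X$ and $Y$ are on the two sides at an acute corner $A$.}
Let $x=\|X-A\|$ and $y=\|Y-A\|$.
Then $\|X-Y\|=\|xe_1-ye_2\|\ge\max\{x,y\}\sin\theta$, and hence~\eqref{eq:m} yields
\begin{equation}\label{eq:height}
2m\max\{x,y\}\le\beta\|X-Y\| .
\end{equation}
By symmetry, we may assume that $a\ge0$ and $f(Y)\ge f(X)$.

If $a\le m$, then $u_A=0$.
The values at the two obtuse corners are in $[-m,m]$, so Lemma~\ref{lem:side} gives $f(Y)-a\le(m-a)y$ and $a-f(X)\le(m+a)x$.
Their sum is bounded by~\eqref{eq:height}.

Suppose that $a=m+u$ with $0<u\le c-m$.
On both sides, we have $f\le a$, $u_A=u$, and $\Delta\le2m+u$.
We also have $\kappa u\le2m+u$, since this linear inequality holds at $u=0$ and, by~\eqref{eq:q}, at $u=c-m$.
Hence~\eqref{eq:side} implies that
\[
f(Y)-f(X)\le(2m+u)x-u\min\{1,\kappa y\}.
\]
If $\kappa y\ge1$, the right-hand side is at most $2mx$.
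Otherwise, it is an affine function of $u$ with the value $2mx$ at $u=0$ and the value $(c+m)x-qy$ at $u=c-m$.
By~\eqref{eq:height} and~\eqref{eq:dir}, both values are at most $\beta\|X-Y\|$.

\medskip\noindent\textit{Case (iii): $X$ and $Y$ are on the two sides at an obtuse corner $B$.}
Let $x=\|X-B\|$ and $y=\|Y-B\|$, where we may assume that $x\ge y$.
Then $\|X-Y\|=\|xe_1+ye_2\|\ge x+y\cos\theta$.
If $(f(X)-b)(f(Y)-b)\ge0$, then Case~(i) gives $|f(X)-f(Y)|\le\beta x$, and we are done.
Thus we may assume that $f(X)>b>f(Y)$.

Let $p$ and $p'$ be the values of $\max\{\Delta,\kappa u_B\}$ for the sides containing $X$ and $Y$, respectively.
Then $f(X)-f(Y)\le px+p'y$ by Lemma~\ref{lem:side}, and $p\le\beta$ as in Case~(i).
Claim~\ref{clm:uB} shows that
\begin{itemize}
\item either $p\le c-b$, or $|b|\le1/2$ and $p\le\mu(1/2-b)$;
\item either $p'\le c+b$, or $|b|\le1/2$ and $p'\le\mu(1/2+b)$.
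\end{itemize}
In the two mixed combinations, the resulting bound on $p+p'$ is affine in $b\in[-1/2,1/2]$, with the extreme values $c+1/2\le2c$ and $\mu+c-1/2$.
In the other two, it is $2c$ or $\mu$.
Hence
\[
p+p'\le\max\{2c,\ \mu+c-1/2\}.
\]
By~\eqref{eq:q}, we have $2c=(c+m)+(c-m)\le\beta+q$.
If $\mu\le1$, then $\mu+c-1/2\le2c$.
If $\mu>1$, then $\mu+c-1/2=\mu+q/\mu\le\beta+q$.
Thus $p+p'\le\beta+q\le\beta(1+\cos\theta)$, and we obtain
\[
f(X)-f(Y)\le p(x-y)+(p+p')y\le\beta(x+y\cos\theta)\le\beta\|X-Y\| .
\]

\medskip\noindent\textit{Case (iv): $X$ and $Y$ are on opposite sides.}
Let $x$ and $y$ be the distances of $X$ and $Y$ from the acute corners of their respective sides.
Define $\varphi(x)=\max\{m,c-qx\}$.
This function is convex, and $\varphi(0)=c$ and $\varphi(1)=m$ by~\eqref{eq:q}.
We first observe that $|f(X)|\le\varphi(x)$.
This is clear if $|a|\le m$.
If, say, $a>m$, then Lemma~\ref{lem:side} gives
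\[
-m\le f(X)\le m+u_A\max\{0,1-\kappa x\}\le m+(c-m)\max\{0,1-\kappa x\}=\varphi(x).
\]
Similarly, $|f(Y)|\le\varphi(y)$.
It therefore suffices to show that
\begin{equation}\label{eq:opp}
\varphi(x)+\varphi(y)\le\beta\|X-Y\| .
\end{equation}

Put $t=x+y-1$.
Then $\|X-Y\|=\|e_1-te_2\|\ge\sin\theta$.
If $t\ge0$, then $x,y\in[t,1]$, and convexity yields
\[
\varphi(x)+\varphi(y)\le\varphi(t)+\varphi(1)=\max\{2m,\ c+m-qt\}.
\]
If $t<0$, then the inequality $\varphi(x)\le c-(c-m)x$ and~\eqref{eq:q} yield
\[
\varphi(x)+\varphi(y)\le c+m-(c-m)t\le c+m-qt .
\]
In either case, \eqref{eq:opp} follows from~\eqref{eq:m} and~\eqref{eq:dir}.

\medskip\noindent\textit{Case (v): $X\in\partial K$ and $Y=v_K$.}
Apply~\eqref{eq:opp} to $X$ and its reflection in $v_K$, which have the same distance $x$ from the acute corners of their sides.
We obtain $2|f(X)|\le2\varphi(x)\le2\beta\|X-v_K\|$.
\end{proof}

We turn to the lower bounds.
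The first one holds in any dimension.

\begin{lem}\label{lem:three}
Let $L$ and $L'$ be disjoint cells of a lattice tessellation $\T$, both of which meet a cell $K$.
Then
\[
\rho(\T)\ge\frac{\|v_L-v_K\|+\|v_{L'}-v_K\|}{2\dist(K\cap L,\,K\cap L')} .
\]
\end{lem}

\begin{proof}
Set $\alpha_L=\alpha_{L'}=0$ and $\alpha_K=1$, and give a sufficiently large weight to all other cells.
Let $s=v_L$ and $g=v_{L'}$.
The shortest grid path is $(v_L,v_K,v_{L'})$, whose length is half of the numerator.
In the plane or space, movement inside $L$ and $L'$ is free, so $D(s,g)\le\dist(K\cap L,K\cap L')$.
\end{proof}

The next instance has a fourth cell, whose weight is chosen so that two grid paths tie when $\lambda=1$.
See Figure~\ref{fig:worst}.
Bose et al.~\cite{BoseTri} used a similar balancing of two grid paths in their analysis of triangles.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x={(2.6cm,0cm)},y={(1.3cm,2.252cm)}]
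\filldraw[fill=gray!15] (-1,0)--(0,0)--(0,1)--(-1,1)--cycle;
\filldraw[fill=gray!45] (0,0)--(1,0)--(1,1)--(0,1)--cycle;
\draw (-1,-1)--(0,-1)--(0,0)--(-1,0)--cycle;
\draw (1,0)--(2,0)--(2,1)--(1,1)--cycle;
\draw[very thick] (-0.5,-0.5)--(0.5,0.5)--(1.5,0.5);
\draw[very thick,dashed] (-0.5,-0.5)--(-0.5,0.5)--(0.5,0.5);
\draw[very thick,red] (-0.5,-0.5)--(0,0)--(0,0.159)--(1,0)--(1.5,0.5);
\fill (-0.5,-0.5) circle (2pt) node[below]{$s$};
\fill (1.5,0.5) circle (2pt) node[right]{$g$};
\fill (0.5,0.5) circle (2pt);
\fill (-0.5,0.5) circle (2pt);
\node at (-0.2,-0.8) {$0$};
\node at (-0.5,0.78) {$\frac{\sqrt3-1}{2}$};
\node at (0.5,0.78) {$1$};
\node at (1.5,0.78) {$0$};
\end{tikzpicture}
\caption{A worst instance on $\T_{60^\circ}$. The numbers are weights, and the cells not drawn are very heavy. The solid and dashed grid paths both have length $(\sqrt3+1)/2\approx1.366$, while the red path has length about $0.989$.}
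\label{fig:worst}
\end{figure}

\begin{lem}\label{lem:para}
It holds that $\rho(\T_{\theta,\lambda})\ge R(\theta)$, and the inequality is strict if $\lambda>1$.
\end{lem}

\begin{proof}
Let $s=v_{-1,-1}$.
Let $g=v_{1,0}$ if $\theta\le60^\circ$, and $g=v_{1,-1}$ otherwise.
We give the weight $0$ to the cells of $s$ and $g$, the weight $c-1/2$ to $S_{-1,0}$, the weight $1$ to $S_{00}$, and a sufficiently large weight to all other cells.

A shortest grid path uses only these four cells, so it ends with the edge from $v_{00}$ to $g$.
This edge has length $1/2$ if $\theta\le60^\circ$, and length $\|e_1-\lambda e_2\|/2\ge\sin(\theta/2)$ otherwise.
Thus its length is at least $m$.
The path reaches $v_{00}$ either directly or through $v_{-1,0}$.
The respective lengths are
\[
\frac{\|e_1+\lambda e_2\|}{2}\ge c
\qquad\text{and}\qquad
\frac\lambda2\Bigl(c-\frac12\Bigr)+\frac12\Bigl(c+\frac12\Bigr)\ge c,
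\]
and both inequalities are strict if $\lambda>1$.
Hence $D_G(s,g)\ge c+m$, strictly so if $\lambda>1$.

Put $y=\sin(\psi-\theta)/\sin\psi\in[0,1)$.
By the law of sines, $e_1-ye_2=(\sin\theta/\sin\psi)\,\nu$.
Consider the polygonal path through the points $s$, $0$, $ye_2$, $e_1$, and $g$.
Its first and last segments are free, and its second segment runs along the side shared by $S_{-1,0}$ and $S_{00}$.
Since either $y=0$ or $c-1/2=\cos\psi=\langle\nu,e_2\rangle$, its length is at most
\[
\Bigl(c-\frac12\Bigr)y+\|e_1-ye_2\|=\langle\nu,ye_2\rangle+\langle\nu,e_1-ye_2\rangle=\cos(\psi-\theta).
\]
The lemma follows from the definition of $R(\theta)$.
\end{proof}

\begin{lem}\label{lem:hex}
Every hexagonal lattice tessellation has ratio at least $3/2$.
The tessellation by regular hexagons has ratio at least $\sqrt3$.
\end{lem}

\begin{proof}
Write the side vectors of a cell $K$, in cyclic order, as $z_1,-z_2,z_3,-z_1,z_2,-z_3$.
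The cells meeting $K$ are its six neighbors across these sides.
Their centers differ from $v_K$ by
\[
z_2-z_3,\quad z_1-z_3,\quad z_1-z_2,\quad z_3-z_2,\quad z_3-z_1,\quad z_2-z_1,
\]
respectively.
Two neighbors that are two steps apart in this cyclic list are disjoint, since the difference of their centers is not in the list.
They contain the two end points of the side between them.
Hence Lemma~\ref{lem:three} shows that, whenever $\{i,j,k\}=\{1,2,3\}$, the ratio is at least
\begin{equation}\label{eq:hex}
\frac{\|z_i-z_j\|+\|z_i-z_k\|}{2\|z_i\|}.
\end{equation}
This equals $\sqrt3$ for regular hexagons.

In general, the directions of $z_1,-z_2,z_3$ turn by at most $180^\circ$ in total.
Thus either $-z_2$ is a non-negative combination of $z_1$ and $z_3$, or $z_1$ and $z_3$ have opposite directions.
In both cases, $\sum_i\omega_iz_i=0$ for some $\omega_i\ge0$ with $\sum_i\omega_i=1$.
For $\bar z=(z_1+z_2+z_3)/3$, we have
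\[
\sum_i\omega_i\|z_i-\bar z\|^2=\sum_i\omega_i\|z_i\|^2+\|\bar z\|^2 .
\]
Therefore, some $i$ satisfies $\|z_i\|\le\|z_i-\bar z\|\le(\|z_i-z_j\|+\|z_i-z_k\|)/3$.
For this $i$, the value~\eqref{eq:hex} is at least $3/2$.
\end{proof}

It remains to optimize the angle.

\begin{lem}\label{lem:angle}
The function $R$ is strictly decreasing on $(0,60^\circ]$ and strictly increasing on $[60^\circ,90^\circ]$.
Moreover, $R(60^\circ)=\rho^\ast$, and $R(\theta)=\sqrt{1+\sin\theta}$ for $\theta\ge72^\circ$.
\end{lem}

\begin{proof}
Since $\cos\theta=2c^2-1$, the inequality $\cos\theta\le c-1/2$ is equivalent to $c\le(1+\sqrt5)/4=\cos36^\circ$, that is, to $\theta\ge72^\circ$.
In this range, $\psi=\theta$ and $R(\theta)=c+\sin(\theta/2)=\sqrt{1+\sin\theta}$, which is strictly increasing.

For $\theta\le72^\circ$, we have $\cos\psi=c-1/2\le1/2$.
Taking derivatives with respect to $\theta$ in radians, we see that
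\[
\psi'=\frac{\sin(\theta/2)}{2\sin\psi}\le\frac1{\sqrt3}<1 .
\]
Thus $\psi-\theta$ decreases, and it reaches $0$ at $\theta=72^\circ$.
On $(0,60^\circ]$, the numerator $c+1/2$ of $R$ decreases and the denominator increases, so $R$ is strictly decreasing.

On $[60^\circ,72^\circ]$, we have $\psi'\ge1/4$.
Hence, with $\gamma=45^\circ-\theta/2$,
\[
0\le\psi-\theta\le\frac34(72^\circ-\theta)<\frac23\gamma .
\]
Since $R(\theta)=\sqrt{1+\sin\theta}/\cos(\psi-\theta)$ in this range, we obtain
\[
(\log R)'=\frac12\tan\gamma-(1-\psi')\tan(\psi-\theta)>\frac12\tan\gamma-\frac34\tan\frac{2\gamma}3\ge0,
\]
where the last inequality follows from the convexity of the tangent.

At $\theta=60^\circ$, we have $c+m=(\sqrt3+1)/2$, $\cos\psi=(\sqrt3-1)/2$, and $\sin^2\psi=\sqrt3/2$.
Thus $\cos(\psi-\theta)=(\sqrt3-1+\sqrt{6\sqrt3})/4$, which gives $R(60^\circ)=\rho^\ast$.
\end{proof}

The two theorems now follow.

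\begin{proof}[Proof of Theorem~\ref{thm:rhombus}]
Fix an instance and a polygonal path $\pi$ from $s$ to $g$.
Cut $\pi$ at finitely many points on cell boundaries, so that each piece either lies in one side or, apart from its end points, lies in the interior of one cell.
In the former case, let $K$ be the lighter of the two cells sharing the side, and in the latter, let $K$ be the cell containing the piece.
The end points $X$ and $Y$ of the piece belong to $\partial K\cup\{v_K\}$, and its length is at least $\alpha_K\|X-Y\|$.
Summing Lemma~\ref{lem:cell} over the pieces, we obtain
\[
D_G(s,g)=f(g)-f(s)\le\beta\,C(\pi).
\]
Hence $\rho(\T_\theta)\le\beta$.

Conversely, Lemma~\ref{lem:para} gives $\rho(\T_\theta)\ge R(\theta)$.
Lemma~\ref{lem:three} with $K=S_{00}$, $L=S_{-1,0}$, and $L'=S_{1,0}$ gives $\rho(\T_\theta)\ge1/\sin\theta$.
Finally, for $\theta\ge60^\circ$, we have $1/\sin\theta\le2/\sqrt3<\rho^\ast\le R(\theta)$ by Lemma~\ref{lem:angle}.
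Thus $\rho(\T_\theta)=R(\theta)$ in this range, which implies the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have just seen that $\rho(\T_{60^\circ})=R(60^\circ)=\rho^\ast$.
If $\T$ is hexagonal, then $\rho(\T)\ge3/2>\rho^\ast$ by Lemma~\ref{lem:hex}.
Otherwise, $\T$ is similar to some $\T_{\theta,\lambda}$, and Lemmas~\ref{lem:para} and~\ref{lem:angle} give $\rho(\T)\ge R(\theta)\ge\rho^\ast$.
The first inequality is strict unless $\lambda=1$, and the second is strict unless $\theta=60^\circ$.
\end{proof}

\section{Higher Dimensions}

In this section, we show that the advantage of rhombi over squares has no analogue for parallelepipeds of higher dimension.
Here each vertex of the grid graph has $3^d-1$ neighbors.

\begin{thm}\label{thm:high}
Let $d\ge3$, and let $\T$ be a face-to-face tessellation of $\mathbb{R}^d$ by translates of a parallelepiped.
Then $\rho(\T)\ge\sqrt d$, and equality holds if and only if the cells are cubes.
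\end{thm}

The upper bound comes from sampling a path at equal intervals and averaging over the offset.

\begin{lem}\label{lem:sample}
Suppose that each cell of a lattice tessellation $\T$ contains the ball of radius $1/2$ around its center, that disjoint cells are at distance at least $1$, and that adjacent centers are at distance at most $\ell$.
Then $\rho(\T)\le\ell$.
\end{lem}

\begin{proof}
Let $\pi:[0,t_0]\to\mathbb{R}^d$ be a polygonal path from $s$ to $g$, parametrized by arc length, and let $0<\eta<1$.
Extend $\pi$ to $J=[-\eta/2,\,t_0+\eta/2)$ by setting $\pi(t)=s$ for $t<0$ and $\pi(t)=g$ for $t>t_0$.
For $\tau\in[-\eta/2,\eta/2)$, consider the times $\tau,\tau+\eta,\tau+2\eta,\dots$ in $J$.
For each such time $t$, choose a lightest cell containing $\pi(t)$.

The first and last points are within distance $\eta/2$ of $s$ and $g$, respectively, so the first and last cells are those of $s$ and $g$.
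Consecutive cells intersect, because their distance is less than $1$.
Hence the centers of the chosen cells form a walk from $s$ to $g$ in $G$, possibly with repetitions, and
\[
D_G(s,g)\le\ell\Biggl(\sum_{j:\ \tau+j\eta\in J}\alpha(\pi(\tau+j\eta))-\frac{\alpha(s)+\alpha(g)}2\Biggr).
\]
The average of the sum over $\tau$ equals $C(\pi)/\eta+(\alpha(s)+\alpha(g))/2$.
Thus $D_G(s,g)\le\ell\,C(\pi)/\eta$, and we let $\eta$ tend to $1$.
\end{proof}

Regular hexagons of side $1$ satisfy the assumptions with $\ell=\sqrt3$.
Together with Lemma~\ref{lem:hex}, this shows that their ratio is exactly $\sqrt3$.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Unit cubes satisfy the assumptions of Lemma~\ref{lem:sample} with $\ell=\sqrt d$, so their ratio is at most $\sqrt d$.

Let $z_1,\dots,z_d$ be the edge vectors of a cell $K$ of $\T$.
We choose their signs so that $W=\sum_iz_i$ has the maximum norm among all sums $\sum_i\pm z_i$.
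Put
\[
N=\|W\|,\qquad N_i=\|W-2z_i\|,\qquad Q=\sum_i\|z_i\|^2 .
\]
Then $0<N_i\le N$.
We also have $N^2\ge Q$, since $Q$ is the average of $\|\sum_i\pm z_i\|^2$ over all signs.
Expanding the squares gives $\sum_iN_i^2=(d-4)N^2+4Q$.

The cells $K+W$ and $K+W-2z_i$ are disjoint, and they meet $K$ at the two end points of an edge parallel to $z_i$.
Hence $2\rho(\T)\|z_i\|\ge N+N_i$ by Lemma~\ref{lem:three}.
Since $d\ge3$, it follows that
\[
4\rho(\T)^2Q\ge\sum_i(N+N_i)^2\ge\sum_i(N^2+3N_i^2)=(4d-12)N^2+12Q\ge4dQ .
\]
Thus $\rho(\T)\ge\sqrt d$.

Suppose that equality holds.
The second inequality then forces $N_i=N$ for all $i$, and the formula for $\sum_iN_i^2$ gives $N^2=Q$.
Thus the maximum of $\|\sum_i\pm z_i\|^2$ equals its average, which means that the vectors $z_i$ are pairwise orthogonal.
The first inequality forces $\|z_i\|=N/\sqrt d$ for all $i$.
Therefore the cells are cubes.
\end{proof}

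We do not know whether cubes are optimal among all lattice tessellations for $d\ge3$, nor whether a planar tessellation that is not a lattice tessellation can achieve a ratio below $\rho^\ast$.

\begin{thebibliography}{99}

\bibitem{AMS}
L.~Aleksandrov, A.~Maheshwari, and J.-R.~Sack.
Determining approximate shortest paths on weighted polyhedral surfaces.
\textit{J. ACM}, 52(1):25--53, 2005.

\bibitem{BNTK}
J.~P.~Bailey, A.~Nash, C.~A.~Tovey, and S.~Koenig.
Path-length analysis for grid-based path planning.
\textit{Artif. Intell.}, 301:103560, 2021.

\bibitem{BTUKN}
J.~P.~Bailey, C.~A.~Tovey, T.~Uras, S.~Koenig, and A.~Nash.
Path planning on grids: The effect of vertex placement on path length.
In \textit{Proc. AIIDE}, pages 108--114, 2015.

\bibitem{BoseTri}
P.~Bose, G.~Esteban, D.~Orden, and R.~I.~Silveira.
On approximating shortest paths in weighted triangular tessellations.
\textit{Artif. Intell.}, 318:103898, 2023.

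\bibitem{BoseSq}
P.~Bose, G.~Esteban, D.~Orden, and R.~I.~Silveira.
Approximating shortest paths in weighted square and hexagonal meshes.
arXiv:2404.07562, 2024.

\bibitem{Jaklin}
N.~Jaklin.
\textit{On Weighted Regions and Social Crowds: Autonomous-agent Navigation in Virtual Worlds}.
PhD thesis, Utrecht University, 2016.

\bibitem{JTG}
N.~Jaklin, M.~Tibboel, and R.~Geraerts.
Computing high-quality paths in weighted regions.
In \textit{Proc. Motion in Games}, pages 77--86, 2014.

\bibitem{KK}
N.~Kakimura and R.~Katsu.
On approximating the weighted region problem in square tessellations.
arXiv:2407.18758, 2024.

\bibitem{MP}
J.~S.~B.~Mitchell and C.~H.~Papadimitriou.
The weighted region problem: Finding shortest paths through a weighted planar subdivision.
\textit{J. ACM}, 38(1):18--73, 1991.

\bibitem{Yap}
P.~Yap.
Grid-based path-finding.
In \textit{Proc. Canadian Conference on Artificial Intelligence}, pages 44--55, 2002.

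\bibitem{Zong}
C.~Zong.
Can you pave the plane with identical tiles?
\textit{Notices Amer. Math. Soc.}, 67(5):635--646, 2020.

\end{thebibliography}

\end{document}
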